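\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sK}{\mathscr K}
\newcommand{\sM}{\mathscr M}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bs}{\mathbf s}
\newcommand{\bphi}{\boldsymbol\phi}
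\newcommand{\beps}{\boldsymbol\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Strong duality and optimal repair over quadratic modules:\\
a least-squares proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Henrion, Ibrahim and Magron on exact sum-of-squares (SOS) certification: the optimal loss is a support function of the dual masses. The underlying strong duality theorem is proved as well, and both statements keep their full strength. The proof has two steps. First, the repair procedure shows that an inexact certificate can exceed the optimal value by at most a multiple of the norm of its residual. Second, we minimize half the squared residual minus this excess. The limit of the residuals, read as a vector of pseudo-moments, is an optimal dual solution. No theorem of convex analysis is used, only the existence of a convergent subsequence in a bounded sequence.
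\end{abstract}

\section{Introduction}

An SOS bound computed in floating-point arithmetic comes with a certificate that is slightly wrong. For linear problems over products of truncated quadratic modules, Henrion, Ibrahim and Magron \cite{him26} correct it by dominating the residual with a constant and then moving the unknown along a recession direction. Their main theorem \cite[Theorem~5.2]{him26} expresses the least cost of this move as a maximum over the dual feasible set. It rests on a strong duality theorem \cite[Theorem~5.1]{him26}, and the difficulty in both statements is to produce a dual point. We sort earlier work by the way such a point is obtained.

\emph{Separation and subgradients.}
The textbook proof of conic duality separates two convex sets and uses Slater's condition to normalize the separating functional \cite[Section~2.4]{bn01}. For polynomial optimization with a ball constraint, Josz and Henrion \cite{jh16} bound the pseudo-moments and then appeal to semidefinite duality. Tacchi \cite{tac22} treats generalized moment problems with bounded masses through a closed-cone criterion. In \cite{him26}, a perturbed value function is shown to be concave and finite, and a supergradient is supplied by \cite[Theorem~23.4]{roc70}. In each case the dual point comes from a quoted theorem.

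\emph{Extension of positive functionals.}
One can also regard the objective as a positive functional on the range of the constraint map, and extend it one dimension at a time by the method of M.~Riesz \cite[Section~2.6]{akh65}. When all quoted theorems have to be proved, this is the shortest of the classical routes that we know.

\emph{Penalization.}
Lagrange multipliers can be obtained as limits of rescaled residuals in a sequence of penalized problems \cite{mcs73}; see \cite{hs24} for conic constraints. These two proofs start from a primal solution, and the conic one uses a closed cone. Neither is guaranteed here. For convex programs, the multiplier of least norm measures the best gain in objective per unit of constraint violation \cite{bot06}.

\emph{Norm inequalities.}
Solvability of a dual system is equivalent to a norm inequality on the primal side. This principle appears in Fan's consistency theorem \cite{fan56}, in Gale's bounded steepness condition \cite{gal67} and in the Farkas lemma of \cite{hl97}. The work closest to our argument is that of Pouchol, Tr\'elat and Zhang \cite[Theorems~1.2 and~1.4]{ptz26}, who attach to such an inequality a functional of the same form as ours. They obtain solvability from Fenchel--Rockafellar duality, and they read the solution off a minimizer of the functional when one exists.

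\paragraph{Contributions.}
We show that the certification procedure of \cite{him26} proves its own duality theorem. Applied to an arbitrary inexact certificate, it gives a norm inequality, which we call the \emph{repair inequality}. This inequality keeps the residuals bounded along a minimizing sequence of a single least-squares functional. Expanding a square then shows that any limit point of the residuals is dual optimal. The proof needs no hyperplane, value function, penalty parameter, normalization or induction, and it uses no external result beyond the Bolzano--Weierstrass theorem. The theorems and the repair mechanism belong to \cite{him26}. Perturbing a minimizing sequence is the classical device behind the projection theorem in Hilbert space. What we contribute is their combination into a direct proof.

\paragraph{Outline.}
Notation is fixed in Section~\ref{sec:conic}. The repair inequality is derived in Section~\ref{sec:repair}, and the two theorems are proved in Section~\ref{sec:duality}. Section~\ref{sec:examples} runs the argument on two small problems and compares it with the other proofs.

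\section{The conic problem}\label{sec:conic}

\subsection{Quadratic modules and pseudo-moments}

We keep the setting of \cite{him26}. There are $m$ blocks, each with its own variables $\bx\in\R^{n_k}$. The generators $\bg_k=(g_{k,1},\dots,g_{k,m_k})$ of block $k$ are nonzero rational polynomials, and $\sK(\bg_k)$ is the set where all of them are nonnegative. Put $g_{k,0}:=1$ and $d_{k,j}:=\lceil\deg g_{k,j}/2\rceil$, and fix an order $r\ge\max_{k,j}d_{k,j}$. Writing $\Sigma_s$ for the sums of squares of polynomials of degree at most $s$, set
\[
\sQ_r(\bg_k):=\sum_{j=0}^{m_k}g_{k,j}\,\Sigma_{r-d_{k,j}},\qquad
\sQ_r:=\prod_{k=1}^m\sQ_r(\bg_k)\ \subset\ V_r:=\prod_{k=1}^m\R[\bx]_{2r}.
\]
The set $\sQ_r$ is stable under sums and nonnegative multiples. It need not be closed. A vector of $\R^m$, such as $\one:=(1,\dots,1)$, is viewed in $V_r$ as a tuple of constants.

We give $V_r$ the Euclidean inner product $\ip{\cdot}{\cdot}$ of coefficient vectors, with norm $\norm{\cdot}$. A tuple of pseudo-moment vectors $\by=(\by_1,\dots,\by_m)$ is identified with the element of $V_r$ having these coefficients, so that its Riesz functional is $\ell_\by=\ip{\by}{\cdot}$. The pseudo-moment cone is
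\[
\sM_r:=\{\by\in V_r:\ \ip{\by}{\bs}\ge0\ \text{ for all }\bs\in\sQ_r\}.
\]
The \emph{masses} $\ell_{\by_k}(1)$ of a point $\by\in\sM_r$ are nonnegative, and their sum is $\ip{\by}{\one}$.

\subsection{Primal and dual problems}

Let $P$ be a vector space of tuples of polynomials, let $A:P\to\prod_k\R[\bx]$ and $b:P\to\R$ be linear, and let $P_r:=\{\bp\in P:\deg\bp\le2r,\ A(\bp)\in V_r\}$. Rationality in $P_r$ refers to a basis in which $A$ and $b$ have rational matrices. For any $\bc\in V_r$, rational or not, consider
\begin{equation}\label{eq:primal}
v_r:=\sup\{b(\bp):\ \bp\in P_r,\ \bc-A(\bp)\in\sQ_r\}
\end{equation}
and its dual
\begin{equation}\label{eq:dual}
\inf\{\ip{\by}{\bc}:\ \by\in\sM_r,\ A^*(\by)=b\},
\end{equation}
where $A^*(\by)=b$ means that $\ip{\by}{A(\bp)}=b(\bp)$ for all $\bp\in P_r$. Pairing a feasible $\by$ with the constraint of \eqref{eq:primal} gives weak duality, $v_r\le\ip{\by}{\bc}$.

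Finally, $v^\star$ is the infimum of $\sum_k\int c_k\,d\mu_k$ over positive measures $\mu_k$ on $\sK(\bg_k)$, with finite moments, such that $\sum_k\int A_k(\bp)\,d\mu_k=b(\bp)$ for all $\bp\in P$. The truncated moments of such measures are feasible for \eqref{eq:dual}, because every element of $\sQ_r(\bg_k)$ is nonnegative on $\sK(\bg_k)$. Weak duality therefore gives $v_r\le v^\star$.

\section{Residuals and repair}\label{sec:repair}

The two hypotheses of \cite{him26} are in force throughout this section:

\textbf{(H)} $1\in\intr\sQ_r(\bg_k)$ for each $k$, that is, $\one\in\intr\sQ_r$;

\textbf{(R)} $-A(\bq^\circ)-\one\in\sQ_r$ for some $\bq^\circ\in P_r$.

\subsection{The repair inequality}

Choose $\kappa>0$ such that $\sQ_r$ contains the closed ball of radius $1/\kappa$ around $\one$, and put $C:=-\kappa\,b(\bq^\circ)$. By scaling, $\kappa\norm{\be}\one-\be\in\sQ_r$ for every $\be\in V_r$. Adding $\kappa\norm{\be}$ times the element in \textbf{(R)} gives
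\begin{equation}\label{eq:absorb}
-A\big(\kappa\norm{\be}\,\bq^\circ\big)-\be\in\sQ_r\qquad\text{for all }\be\in V_r.
\end{equation}

Suppose that $v_r$ is finite. An \emph{inexact certificate} is any triple
\[
\bz=(\bp,\bs,\tau)\in\sZ:=P_r\times\sQ_r\times(0,\infty),
\]
thought of as an attempt at the identity $\tau\bc-A(\bp)=\bs$. Its \emph{residual} and its \emph{excess} are
\[
\be(\bz):=A(\bp)+\bs-\tau\bc,\qquad \delta(\bz):=b(\bp)-\tau v_r.
\]
Both are linear in $\bz$, and $\sZ$ is stable under sums and positive multiples.

\begin{lemma}[Repair inequality]\label{lem:repair}
If $v_r$ is finite, then $\delta(\bz)\le C\norm{\be(\bz)}$ for all $\bz\in\sZ$.
\end{lemma}

\begin{proof}
Take $\be=\be(\bz)$ in \eqref{eq:absorb} and add $\bs$. This gives $\tau\bc-A(\bp+\kappa\norm{\be}\bq^\circ)\in\sQ_r$. Hence $(\bp+\kappa\norm{\be}\bq^\circ)/\tau$ is feasible for \eqref{eq:primal}, and $b(\bp)-C\norm{\be}\le\tau v_r$.
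\end{proof}

\subsection{Rational certificates}

The last assertion of the main theorem concerns the output of the rounding and repair steps in \cite[Section~4]{him26}, which we now describe. Call an SOS \emph{rational} if it has a rational positive semidefinite Gram matrix, and let $\bphi$ be a rational basis of the polynomials of degree at most $r$ in the block at hand. The output consists of a rational $\hat\bp\in P_r$ and, for each $k$, of identities
\begin{equation}\label{eq:rounded}
c_k-A_k(\hat\bp)=\bphi^TD_k\bphi+\sum_{j=0}^{m_k}g_{k,j}\hat s_{k,j},
\qquad
1=\bphi^TU_k\bphi+\sum_{j=1}^{m_k}g_{k,j}u_{k,j},
\end{equation}
together with $\varepsilon_k\in\QQ_+$ such that $D_k+\varepsilon_kU_k\succeq0$. Here $\hat s_{k,j},u_{k,j}\in\Sigma_{r-d_{k,j}}$ are rational SOS, and $D_k$ and $U_k\succ0$ are rational symmetric matrices. We call $(\hat\bp,\beps)$ a \emph{repaired pair}. The next statement is \cite[Proposition~4.3]{him26}; we include its verification for completeness.

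\begin{proposition}[Repaired pairs]\label{prop:pair}
If $(\hat\bp,\beps)$ is a repaired pair, then $\bc+\beps-A(\hat\bp)$ lies in $\sQ_r$ and has rational SOS multipliers.
\end{proposition}

\begin{proof}
By \eqref{eq:rounded}, the multipliers in block $k$ can be taken to be $\hat s_{k,0}+\bphi^T(D_k+\varepsilon_kU_k)\bphi$ for $j=0$ and $\hat s_{k,j}+\varepsilon_ku_{k,j}$ for $j\ge1$.
\end{proof}

\section{Least squares and strong duality}\label{sec:duality}

The two theorems below are Theorems~5.1 and~5.2 of \cite{him26}.

\begin{theorem}[Dual attainment]\label{thm:duality}
Under \textbf{(H)} and \textbf{(R)}, the following hold.
\begin{enumerate}[label=(\roman*),topsep=0pt,itemsep=0pt]
\item Some $\bp\in P_r$ satisfies $\bc-A(\bp)\in\intr\sQ_r$.
\item The feasible points of \eqref{eq:dual} form a compact set, on which $\sum_k\ell_{\by_k}(1)\le-b(\bq^\circ)$.
\item If this set is empty, then $v_r=+\infty$. If not, then $v_r$ is finite and equals the infimum in \eqref{eq:dual}, which is attained.
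\end{enumerate}
\end{theorem}

\begin{proof}
(i) Taking $\be=\one-\bc$ in \eqref{eq:absorb} gives $\bp$ with $\bc-A(\bp)\in\one+\sQ_r\subset\intr\sQ_r$.

(ii) Pair a feasible $\by$ with the element in \textbf{(R)}, and with \eqref{eq:absorb} for $\be=\by$. This gives $\ip{\by}{\one}\le-b(\bq^\circ)$ and $\norm{\by}^2\le C\norm{\by}$. So the feasible set is bounded, and it is closed as an intersection of closed half-spaces.

(iii) By (i), $v_r>-\infty$. In view of weak duality, it suffices to assume that $v_r$ is finite and to find a feasible $\by$ with $\ip{\by}{\bc}\le v_r$. Define on $\sZ$
\[
J(\bz):=\tfrac12\norm{\be(\bz)}^2-\delta(\bz).
\]
Lemma~\ref{lem:repair} gives $J(\bz)\ge\frac12\norm{\be(\bz)}^2-C\norm{\be(\bz)}$. Thus $\inf J$ is finite, and the residuals of a minimizing sequence $(\bz_i)$ are bounded. Passing to a subsequence, let $\be(\bz_i)\to\by$.

For $\bz\in\sZ$ and $t>0$ we have $\bz_i+t\bz\in\sZ$, so
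\[
\inf J\ \le\ J(\bz_i+t\bz)=J(\bz_i)+t\big(\ip{\be(\bz_i)}{\be(\bz)}-\delta(\bz)\big)+\tfrac12t^2\norm{\be(\bz)}^2 .
\]
Let $i\to\infty$, cancel $\inf J$, divide by $t$ and let $t\to0$. We obtain $\delta(\bz)\le\ip{\by}{\be(\bz)}$, that is,
\begin{equation}\label{eq:key}
b(\bp)-\tau v_r\ \le\ \ip{\by}{A(\bp)}+\ip{\by}{\bs}-\tau\ip{\by}{\bc}
\qquad\text{for all }(\bp,\bs,\tau)\in\sZ.
\end{equation}
By continuity this also holds for $\tau=0$. The triples $(\zero,\bs,0)$ give $\by\in\sM_r$, the triples $(\pm\bp,\zero,0)$ give $A^*(\by)=b$, and $(\zero,\zero,1)$ gives $\ip{\by}{\bc}\le v_r$.
\end{proof}

The least cost of absorbing repair constants $\beps\in\R^m_+$ is the value of the recession problem
\begin{equation}\label{eq:rec}
\loss_r(\beps):=\inf\{-b(\bq):\ \bq\in P_r,\ -A(\bq)-\beps\in\sQ_r\}.
\end{equation}

\begin{theorem}[Optimal repair]\label{thm:loss}
Suppose that \textbf{(H)} and \textbf{(R)} hold and that \eqref{eq:dual} has a feasible point. For every $\beps\in\R^m_+$,
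\begin{equation}\label{eq:support}
\loss_r(\beps)=\max\Big\{\sum_{k=1}^m\varepsilon_k\,\ell_{\by_k}(1):\ \by\in\sM_r,\ A^*(\by)=b\Big\}\ \le\ -b(\bq^\circ)\max_k\varepsilon_k,
\end{equation}
and the function $\loss_r$ is finite, sublinear and nondecreasing. Further, let $(\hat\bp,\beps)$ be a repaired pair, and let a rational $\bq$ satisfy the constraint of \eqref{eq:rec} with rational SOS multipliers. Then $\hat\bp+\bq$ satisfies the constraint of \eqref{eq:primal} with rational SOS multipliers, and $b(\hat\bp)+b(\bq)\le v_r\le v^\star$.
\end{theorem}

\begin{proof}
For $\bc=-\beps$ the value of \eqref{eq:primal} is $-\loss_r(\beps)$. The equality in \eqref{eq:support} is therefore Theorem~\ref{thm:duality}(iii), and the inequality comes from the mass bound in Theorem~\ref{thm:duality}(ii). Being a maximum of linear forms with nonnegative coefficients, $\loss_r$ is finite, sublinear and nondecreasing. For the last assertion, add the multipliers of $-A(\bq)-\beps$ to those of Proposition~\ref{prop:pair}. The sums are rational SOS multipliers for $\bc-A(\hat\bp+\bq)$, so $b(\hat\bp+\bq)\le v_r$. The inequality $v_r\le v^\star$ was shown in Section~\ref{sec:conic}.
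\end{proof}

This completes the proof of both theorems. The rest of the paper is commentary.

\begin{remark}[Which dual solution]\label{rem:minnorm}
The limit $\by$ is the optimal dual solution of least norm. Indeed, $\delta(\bz_i)$ tends to $\delta^\star:=\frac12\norm{\by}^2-\inf J$. Since $J(t\bz_i)\ge\inf J$ for all $t>0$, the function $t\mapsto\frac12t^2\norm{\by}^2-t\delta^\star$ is minimal at $t=1$, so $\delta^\star=\norm{\by}^2$. Any optimal dual solution $\by'$ satisfies \eqref{eq:key}. Evaluating this at $\bz_i$ and passing to the limit gives $\norm{\by}^2\le\ip{\by'}{\by}$, hence $\norm{\by}\le\norm{\by'}$. The same limit, together with \eqref{eq:key}, shows that $\norm{\by}$ is the smallest nonnegative constant that can replace $C$ in Lemma~\ref{lem:repair}. This is the conic form of the sensitivity property in \cite{bot06}; compare \cite[Remark~1.7]{ptz26}.
\end{remark}

\section{Examples}\label{sec:examples}

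\subsection{Polynomial optimization}

To bound a polynomial $f$ from below on $\sK(\bg)$, take one block, $P_r=\R$, $A(p)=b(p)=p$ and $c=f$. Suppose that $f(\bx^\star)=v_r$ at some $\bx^\star\in\sK(\bg)$, and let $\by^\star$ be the moment vector of the Dirac measure at $\bx^\star$. Then $\ip{\by^\star}{\be(\bz)}=\delta(\bz)+s(\bx^\star)\ge\delta(\bz)$ for $\bz=(p,s,\tau)\in\sZ$, so
\begin{equation}\label{eq:lower}
J(\bz)\ge\tfrac12\norm{\be(\bz)-\by^\star}^2-\tfrac12\norm{\by^\star}^2 .
\end{equation}
In both examples there is one variable, $f=x$, $r=1$, and $1-x^2$ is a generator. Hypothesis \textbf{(H)} follows from $1=\frac12(1+x^2)+\frac12(1-x^2)$, and \textbf{(R)} holds with $q^\circ=-1$.

\begin{example}[Interval]
Let $\bg=(1-x^2)$, as in \cite[Section~6.1]{him26}. Here $v_1=-1$, $x^\star=-1$ and $\by^\star=(1,-1,1)$. The inexact certificate $\bz=(0,(1+x)^2,3)$ has excess $3$ and residual
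\[
(1+x)^2-3x=1-x+x^2 .
\]
Thus $J(\bz)=-\frac32$, which is minimal by \eqref{eq:lower}. The coefficients of the residual are the moments of the Dirac measure at the minimizer.
\end{example}

\begin{example}[A module that is not closed]\label{ex:nonclosed}
Let $\bg=(1-x^2,-x^2)$, so that $\sK(\bg)=\{0\}$. For every integer $i\ge1$,
\[
x+\tfrac1i=\tfrac1i\big(1+\tfrac i2x\big)^2+\tfrac i4(-x^2)\in\sQ_1(\bg).
\]
However, $x\notin\sQ_1(\bg)$. Indeed, evaluating $x=s_0+s_1(1-x^2)-s_2x^2$ at $0$ forces $s_0(0)=0$, and then the right-hand side has no linear term. So $\sQ_1(\bg)$ is not closed, and $v_1=0$ is not attained. The triples $\bz_i=(1-\frac1i,\,x+\frac1i,\,1)$ satisfy $J(\bz_i)=-\frac12+\frac1i$ and form a minimizing sequence by \eqref{eq:lower}. Their residual is the constant $1$, whose coefficient vector $(1,0,0)$ is the optimal dual solution.
\end{example}

\subsection{Comparisons of proofs}

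Every route deduces Theorem~\ref{thm:loss} from Theorem~\ref{thm:duality} by the substitution $\bc=-\beps$ used in \cite{him26}. Table~\ref{tab:proofs} therefore records what each one needs for Theorem~\ref{thm:duality}, apart from strict feasibility and the final identification of the dual point.

\begin{table}[ht]
\centering\small
\caption{Ingredients of four proofs of Theorem~\ref{thm:duality}.}\label{tab:proofs}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\linewidth}p{0.29\linewidth}p{0.42\linewidth}}
\hline
Route & Source of the dual point & Further steps\\
\hline
Value function \cite{him26} & Existence of subgradients & Compactness of the normalized pseudo-moments; concavity and finiteness of the value function\\
Slater \cite{bn01} & Separation of convex sets that may touch & Disjointness; exclusion of a degenerate hyperplane; normalization; dual compactness\\
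Extension \cite{akh65} & One-step extension and induction & Construction of a positive functional on $A(P_r)+\R\bc$; dual compactness\\
This paper & One convergent subsequence and one expanded square & Inclusion \eqref{eq:absorb}, which gives both Lemma~\ref{lem:repair} and dual compactness\\
\hline
\end{tabular}
\end{table}

The first two routes rest on a separation theorem. Its usual proof already contains a minimization and an expanded square, which give a nearest point of a closed convex set. It then approximates a boundary point from outside the closure and takes a limit of unit normals. Our proof performs only the minimization and the expansion, on a functional whose limiting residual is already the required vector.

The extension route can also be written out from scratch in little space, and the margin over it is narrower. It has to check that $A(\bp)+\tau\bc\mapsto b(\bp)+\tau v_r$ is well defined and positive, that each new basis vector has a finite admissible value, and that positivity survives for either sign of the new coefficient. It then concludes by induction. The least-squares proof produces all coordinates of $\by$ at once, without case distinctions.

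\paragraph{Conclusions.}
Hypotheses \textbf{(H)} and \textbf{(R)} combine into the single inclusion \eqref{eq:absorb}, which says that any residual can be absorbed at a cost proportional to its norm. Applied to $\one-\bc$, it gives strict feasibility. Applied to a dual point, it gives compactness. Applied to the residual of an inexact certificate, it gives the repair inequality, from which one minimization yields strong duality and the formula for the loss.

\begin{thebibliography}{99}

\bibitem{akh65}
N.~I. Akhiezer. \emph{The Classical Moment Problem and Some Related Questions in Analysis}. Oliver and Boyd, 1965.

\bibitem{bn01}
A.~Ben-Tal, A.~Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

\bibitem{bot06}
D.~P. Bertsekas, A.~E. Ozdaglar, P.~Tseng. Enhanced Fritz John conditions for convex programming. \emph{SIAM J. Optim.} 16:766--797, 2006.

\bibitem{fan56}
K.~Fan. On systems of linear inequalities. In \emph{Linear Inequalities and Related Systems}, Annals of Mathematics Studies 38, pp.~99--156. Princeton University Press, 1956.

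\bibitem{gal67}
D.~Gale. A geometric duality theorem with economic applications. \emph{Rev. Econom. Stud.} 34:19--24, 1967.

\bibitem{hs24}
G.~Haeser, D.~Oliveira dos Santos. A simple proof of existence of Lagrange multipliers. arXiv:2402.05335, 2024.

\bibitem{him26}
D.~Henrion, A.~Ibrahim, V.~Magron. Exact certification for conic optimization over quadratic modules: partitions of unity and recession directions. arXiv:2611.06315, 2026.

\bibitem{hl97}
O.~Hern\'andez-Lerma, J.~B. Lasserre. Cone-constrained linear equations in Banach spaces. \emph{J. Convex Anal.} 4:149--164, 1997.

\bibitem{jh16}
C.~Josz, D.~Henrion. Strong duality in Lasserre's hierarchy for polynomial optimization. \emph{Optim. Lett.} 10:3--10, 2016. arXiv:1405.7334.

\bibitem{mcs73}
E.~J. McShane. The Lagrange multiplier rule. \emph{Amer. Math. Monthly} 80:922--925, 1973.

\bibitem{ptz26}
C.~Pouchol, E.~Tr\'elat, C.~Zhang. Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel--Rockafellar duality. arXiv:2603.11859, 2026.

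\bibitem{roc70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{tac22}
M.~Tacchi. Convergence of Lasserre's hierarchy: the general case. \emph{Optim. Lett.} 16:1015--1033, 2022. arXiv:2011.08139.

\end{thebibliography}

\end{document}
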